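# Two Function Evaluations Suffice for Continuous Normalizing Flows between Smooth Positive Densities in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous normalizing flow (CNF) integrates two differential equations, one for the sample and one for its log-density. Straight trajectories make the first equation trivial, but not the second. We determine how small the number of function evaluations (NFE) of an explicit Runge–Kutta solver can be when both outputs must be exact.

For any two smooth positive densities on $\mathbb R^D$ with $D\ge2$, we construct a CNF for which two Euler steps return the exact sample and, for almost every input, the exact log-density. It consists of two straight blocks with locally Lipschitz vector fields. One evaluation already fails for Gaussians. Straight optimal transport flows and straight triangular flows fail for every number of Euler steps wherever they change the log-density.

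We also construct a single straight block that is exact, in the same sense, for any prescribed explicit method of order at least three. This needs enough well-conditioned directions of the optimal transport map at every point, which padding with a fixed number of Gaussian coordinates always supplies. Dopri5 can then finish in one step, with error estimate zero. The results concern existence and give no bound on network size or training time.

## 1 Introduction

Continuous normalizing flows (Chen et al. 2018; Grathwohl et al. 2019) replace the Jacobian determinant of a normalizing flow by the time integral of a trace. This removes the architectural constraints of discrete flows. The price is a numerical integration that often takes hundreds of evaluations of the vector field.

Huang and Yeh (2021) asked whether this price can be reduced without losing likelihood. Their trajectory polynomial regularization (TPR) pushes trajectories toward polynomials, in practice toward straight lines. They justified it with two theorems: a straight flow exists between positive densities, and for $D>1$ there are infinitely many.

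Their analysis sets aside the equation for the log-density. On a straight flow, this equation is the only source of numerical error. Its right-hand side is a rational function of time, and standard solvers do not in general integrate it exactly. The existence of straight flows therefore does not tell us how many evaluations a CNF needs.

We show that the answer is two. The idea is to spend the non-uniqueness noticed by Huang and Yeh on the second equation. All densities below are smooth and positive, the vector field of each block is locally Lipschitz, and log-densities are exact for almost every input.

1. For $D\ge2$, any two densities are joined by two consecutive straight blocks such that one Euler step per block is exact (Theorem 1).
2. If a spectral condition holds, one straight block can be made exact for any prescribed explicit Runge–Kutta method of order at least three. Padding always enforces the condition. For Ralston's two-stage method, three padding coordinates suffice (Theorem 2).
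3. One evaluation is not enough in any dimension. Blocks whose Jacobians have real eigenvalues are never exact under Euler's method where the log-density changes. This covers optimal transport, the triangular construction of Huang and Yeh, and dimension one (Theorem 3).

Section 2 fixes the setting and reviews earlier work. Section 3 explains the method and states the theorems. Section 4 applies them to density estimation and variational inference. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Background

A *density* means a $C^\infty$, strictly positive probability density on $\mathbb R^D$. A CNF solves

$$
\frac{dy}{dt}=v(y,t),\qquad \frac{d}{dt}\log p=-\operatorname{div}v(y,t). \tag{1}
$$

As in Huang and Yeh (2021), one function evaluation computes both right-hand sides at one point.

**Straight blocks.** For $F:\mathbb R^D\to\mathbb R^D$, put $F_t=(1-t)\,\mathrm{id}+tF$. We call $F$ a *straight block* if $(x,t)\mapsto(F_t(x),t)$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^D\times[0,1]$. The formula

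$$v(F_t(x),t)=F(x)-x$$

then defines a locally Lipschitz vector field with flow $F_t$. Its TPR loss is zero for every regression degree $d\ge1$.

For a matrix $A$, define its *Jacobian polynomial*

$$J_A(t)=\det\big((1-t)I+tA\big).$$

By Rademacher's theorem, $F$ is differentiable at almost every $x$. Fix such a point and let $A=\nabla F(x)$. The bi-Lipschitz property makes $(1-t)I+tA$ invertible, so $J_A>0$ on $[0,1]$. Hence $F_t^{-1}$ and $v(\cdot,t)$ are differentiable at $F_t(x)$ for *every* $t$, and

$$
\operatorname{div}v(F_t(x),t)=\frac{J_A'(t)}{J_A(t)}. \tag{2}
$$

Both equations in (1) thus hold classically along almost every trajectory, and the log-density decreases by $\log\det A$.

**Solvers.** An *explicit Runge–Kutta method* is always assumed to have weights with $\sum_i b_i=1$ and stage times $c_i=\sum_j a_{ij}\in[0,1]$. On a straight block, induction shows that every stage lies on the true trajectory. One step of length one therefore returns

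$$
F(x)\qquad\text{and}\qquad \log p_0(x)-\sum_i b_i\,\frac{J_A'(c_i)}{J_A(c_i)}. \tag{3}
$$

For Euler's method, the only method with one evaluation, the sum is $\operatorname{tr}A-D$.

A CNF and a solver are *exact from $p_0$ to $p_1$* if the flow map $T$ transports $p_0$ to $p_1$, the solver returns $T(x)$ for every $x$, and it returns $\log p_1(T(x))$ for almost every $x$.

**Optimal transport.** We use the following result (Cordero-Erausquin and Figalli 2019, Corollary 5 of the arXiv version). Between any two densities there is a transport $\nabla\varphi$, with $\varphi$ convex, that is a $C^\infty$ diffeomorphism of $\mathbb R^D$. This is the Brenier map. It is a straight block, because its interpolants are strongly monotone for $t<1$.

### 2.2 Related work

Finlay et al. (2020), Kelly et al. (2020), Onken et al. (2021) and Huang and Yeh (2021) lower the NFE by regularizing the dynamics. Rectified flow (Liu, Gong and Liu 2023) seeks straight trajectories for one-step sampling. Marzouk, Ren and Zech (2025) study the regularity of straight vector fields and their approximation by neural networks. These works do not make the numerical integration of the log-density exact.

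Recent methods for fast likelihoods change how the likelihood is computed. Ai et al. (2026) and OuYang et al. (2026) learn the accumulated divergence as a separate, approximate output. Rehman et al. (2025) compute Jacobian determinants of a few-step map. Ruscio et al. (2026) use invertible maps with change-of-variables densities. We keep the trace formula (1) and a standard solver, and choose the vector field. We know of no earlier result that makes this combination exact for all smooth positive densities with a finite NFE. Padding with Gaussian coordinates is borrowed from augmented flows (Huang, Dinh and Courville 2020).

Our analytic tool is convex integration (Gromov 1986). We use its Baire category form (Dacorogna and Marcellini 1999), with the continuity-point argument of Kirchheim (2003). The volume-preserving oscillations follow Müller and Šverák (1999). We also use single-input pole placement from control theory (see Wonham 1967). The new steps are the formulation of solver exactness as a differential inclusion and the matrix and polynomial constructions that solve it, Lemmas 4–7.

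## 3 Method

By (3), exactness is a pointwise condition on the Jacobian. For one Euler step it reads

$$\operatorname{tr}A-D=\log\det A.$$

If the eigenvalues of $A$ are positive, the inequality $\lambda-1\ge\log\lambda$ forces all of them to equal one. Complex eigenvalues escape this inequality.

For example, let $D=2$ and let $A$ be $\sigma$ times a rotation by $\theta\in[0,\pi)$. Every $\theta$ gives a straight block from $\mathcal N(0,I)$ to $\mathcal N(0,\sigma^2I)$. Euler's method is exact precisely when

$$\sigma\cos\theta=1+\log\sigma.$$

This equation has a solution whenever $1+\sigma+\log\sigma>0$. For $\sigma\ne1$, optimal transport ($\theta=0$) is never a solution.

For general densities the required rotation depends on $x$, and a prescribed field of matrices is rarely a Jacobian. Convex integration overcomes this difficulty. A small, rapid oscillation barely moves a map, but it changes the Jacobian substantially along a rank-one line. Repeated oscillations can drive the Jacobian into the set on which the solver is exact.

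**Theorem 1.** *Let $D\ge2$ and let $p_0,p_1$ be smooth positive densities on $\mathbb R^D$. There are straight blocks $S$ and $\tilde S$, with vector fields $v$ and $\tilde v$, such that $T=\tilde S\circ S$ is a $C^\infty$ diffeomorphism transporting $p_0$ to $p_1$, and*

$$
\log p_1(T(x))=\log p_0(x)-\operatorname{div}v(x,0)-\operatorname{div}\tilde v(S(x),0)
$$

*for almost every $x$. Thus Euler's method is exact with two function evaluations.*

The two blocks form one CNF whose velocity changes once. Their individual Euler errors need not vanish, but they cancel along almost every trajectory.

The next theorem uses a single block. At any prescribed finite set of times, it gives the log-density the slopes of a cubic polynomial with the correct end values.

**Theorem 2.** *For every finite set $\mathcal C\subset[0,1]$ there is a number $M$, depending only on $\mathcal C$, with the following property. Let $T_0$ be a smooth straight block transporting a smooth positive density $p_0$ to a smooth positive density $p_1$. Suppose that $\nabla T_0(x)$ has positive eigenvalues $\lambda_i(x)$ with*

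$$
\sum_{i=1}^D\min\{\lambda_i(x),\lambda_i(x)^{-1}\}\ge M\qquad\text{for all }x. \tag{4}
$$

*Then there is a straight block $T$, arbitrarily close to $T_0$ in the uniform norm, that transports $p_0$ to $p_1$ and has the following property. For almost every $x$ there is a polynomial $g_x$ of degree at most two with*

$$
\operatorname{div}v(T_c(x),c)=g_x(c)\quad(c\in\mathcal C),\qquad \int_0^1g_x=\log p_0(x)-\log p_1(T(x)). \tag{5}
$$

*For $\mathcal C=\{0,2/3\}$ and $D\ge4$, condition (4) may be replaced by the condition that at least three eigenvalues equal one at every $x$.*

A Runge–Kutta method of order at least three integrates $g_x$ exactly. It is therefore exact on any grid whose stage times lie in $\mathcal C$. Two such methods agree on every step, so their embedded error estimate is zero.

In particular, take $\mathcal C=\{0,\frac15,\frac3{10},\frac45,\frac89,1\}$. Then Dopri5 (Dormand and Prince 1980), started with step length one, accepts that step at every tolerance and is exact. The two-stage method of Ralston (1962) has stage times $0,\frac23$ and weights $\frac14,\frac34$. It also integrates quadratics exactly.

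Condition (4) asks only for a bounded number of well-conditioned directions. The remaining eigenvalues may be arbitrarily large or small. The condition always holds after padding both densities with $\lceil M\rceil$ independent standard Gaussian coordinates, since we can take $T_0=\nabla\varphi\times\mathrm{id}$. For Ralston's method, three coordinates are enough.

The last theorem gives the limits of these results.

**Theorem 3.**

*(a) Let $u$ be locally Lipschitz, and suppose that $T=\mathrm{id}+u$ transports $p_0=\mathcal N(0,I)$ to $p_1=\mathcal N(0,\sigma^2I)$. Then*

$$
\mathbb E_{p_0}\big|\log p_0-\operatorname{div}u-\log p_1\circ T\big|\ \ge\ D\big(\log(1/\sigma)-1-\sigma\big).
$$

*In particular, one evaluation is never exact when $\sigma\le1/4$.*

*(b) Consider a trajectory through $n$ straight blocks whose Jacobians along it exist and have real eigenvalues. Let $\ell$ be the total decrease of the log-density. One Euler step per block underestimates the final log-density by at least*

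$$nD\big(e^{\ell/(nD)}-1\big)-\ell,$$

*which is positive if $\ell\ne0$. For $D=1$, no finite chain of straight blocks is exact under Euler's method unless $p_1$ is a translate of $p_0$.*

*(c) Fix $D$ and an explicit Runge–Kutta method whose stage times are all less than one. For sufficiently small $\sigma$, no single straight block from $\mathcal N(0,I)$ to $\mathcal N(0,\sigma^2I)$ is exact under one step of the method.*

Part (a) shows that the count in Theorem 1 is optimal, and part (b) shows that its dimension assumption is needed. Part (b) also covers many Euler steps on one straight optimal transport or triangular flow, since each step is itself a block with real eigenvalues. Part (c) shows that Theorem 2 is false without a spectral assumption.

To prove Theorem 1, we fix the end map $T$ and perturb only the intermediate map $S$. Two successive rank-one splittings reverse the sign of the total error without letting trajectories cross. Convex integration then stops the Jacobian at the zero set of the error.

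In Theorem 2 the end map itself must change, so the oscillations have to preserve $p_0$. For a generic matrix, changing one column produces every Jacobian polynomial. This reduces the problem to ordinary convexity in a space of polynomials.

## 4 Applications

The table lists the exact configurations for smooth positive densities. The counts are proved values, and we report no experiments.

| Flow | Requirement | Solver | NFE |
|---|---|---|---|
| Two straight blocks | $D\ge2$ | Euler | 2 |
| One straight block | Three padding coordinates | Ralston | 2 |
| One straight block | Condition (4), or $\lceil M\rceil$ padding coordinates | Dopri5, initial step one | 7 |

### 4.1 Density estimation

Let $p_0$ be the data density and $p_1$ the standard Gaussian. In each row of the table, the computed log-likelihood equals $\log p_0$ almost everywhere. With padding, we subtract the known Gaussian log-density of the extra coordinates. The model is the true data distribution, and the TPR loss of each block is zero.

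Replacing each trace by Hutchinson's estimator gives an unbiased estimate of this exact log-likelihood. Sampling is explicit as well, because a straight block has inverse $y\mapsto y-v(y,1)$.

The exact fields are only claimed to be locally Lipschitz. The proof obtains them as limits of $C^\infty$ straight blocks that still transport $p_0$ exactly to $p_1$. On each compact set of inputs, the mean log-density error of these smooth flows tends to zero, while their Jacobians and inverse Jacobians stay bounded.

### 4.2 Variational inference

Fix an observation whose posterior is a smooth positive density in dimension at least two. Apply Theorem 1 with this posterior as $p_1$. Two evaluations then produce an exact posterior sample together with its log-density. The computed evidence lower bound equals the log-evidence. We make no claim about how regularly the flow depends on the observation.

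## 5 Conclusion

For smooth positive densities in dimension at least two, the least NFE at which explicit Runge–Kutta CNFs can be exact for every pair of densities is two. Straightness alone does not achieve this. Under Euler's method, any change of log-density requires non-real eigenvalues, which optimal transport and triangular flows lack.

Our fields oscillate on fine scales and are tuned to the solver's stage times. We have not bounded their Lipschitz constants in terms of the data, and we do not know whether training can find them. It also remains open whether one unpadded straight block can always be made exact for Dopri5.

## Appendix A: Proofs

### A.1 Convex integration

The three lemmas of this subsection adapt standard arguments to our setting. We write $a\otimes\xi=a\xi^\top$.

**Lemma 1.** *Let $Q$ be an open cube and let $F^0:\mathbb R^D\to\mathbb R^D$ be smooth. Let $\mathcal U\subset\overline Q\times\mathbb R^{D\times D}$ be bounded and relatively open, and suppose it contains the graph of $\nabla F^0$ over $\overline Q$. Let $e:\overline{\mathcal U}\to[0,\infty)$ be continuous. Assume:*

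> **(S)** *For every $\varepsilon>0$ there is $\delta>0$ such that each $(x,A)\in\mathcal U$ with $e(x,A)\ge\varepsilon$ admits a rank-one matrix $N$ with $|N|\ge\delta$ and $(x,A+sN)\in\mathcal U$ for all $|s|\le1$.*

*Then there are smooth maps $F^k$, equal to $F^0$ outside compact subsets of $Q$ and with gradient graphs over $\overline Q$ in $\mathcal U$, that converge uniformly and in $W^{1,1}(Q)$ to a map $F$ with $e(x,\nabla F(x))=0$ almost everywhere in $Q$.*

*Constrained version: suppose also that all matrices in $\mathcal U$ are invertible and that the determinant is constant on the segments in (S). Then, for a given density $p_0$, we can take $F^k=F^0\circ h_k$, where $h_k$ is a smooth $p_0$-preserving diffeomorphism compactly supported in $Q$.*

*Proof.* Let $X_0$ be the set of all smooth maps of the kind required of the $F^k$, in the version under consideration.

**Oscillation in a ball.** Take $F\in X_0$ and $x_0\in Q$ with $e(x_0,A)\ge\varepsilon$, where $A=\nabla F(x_0)$. Let $N=a\otimes\xi$, with $|\xi|=1$, be given by (S). Let $\Omega\subset Q$ be a small ball centered at $x_0$. Choose a smooth cutoff $0\le\zeta\le1$ that is supported in the concentric ball $\frac12\Omega$ and equals one on $\frac14\Omega$.

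In the unconstrained version, set

$$F_{(j)}=F+j^{-1}\zeta\,a\sin(j\xi\cdot x).$$

Then $\nabla F_{(j)}=\nabla F+\zeta\cos(j\xi\cdot x)N+O(1/j)$.

In the constrained version, put $b=A^{-1}a$. Constancy of the determinant gives $b\cdot\xi=0$. The vector field

$$
w_j=(b\otimes\xi-\xi\otimes b)\,\nabla\big(-j^{-2}\zeta\cos(j\xi\cdot x)\big)
$$

is divergence-free and satisfies

$$
w_j=O(j^{-1}),\qquad \xi\cdot w_j=O(j^{-2}),\qquad \nabla w_j=\zeta\cos(j\xi\cdot x)\,b\otimes\xi+O(j^{-1}).
$$

During unit time along its flow, both $x$ and $j\xi\cdot x$ change by $O(1/j)$. Since $(b\otimes\xi)^2=0$, its time-one map $\Theta_j$ satisfies

$$\nabla\Theta_j=I+\zeta\cos(j\xi\cdot x)\,b\otimes\xi+O(1/j).$$

Write $x=(x_1,x')$ and define

$$
\chi(x)=\Big(x_{0,1}+\int_{x_{0,1}}^{x_1}\frac{p_0(s,x')}{p_0(x_0)}\,ds,\ x'\Big).
$$

This map fixes $x_0$, has $\nabla\chi(x_0)=I$, and sends $p_0$ locally to a constant density. For small $\Omega$, the map $\chi^{-1}\circ\Theta_j\circ\chi$ is therefore compactly supported in $\Omega$ and preserves $p_0$. Set $F_{(j)}=F\circ\chi^{-1}\circ\Theta_j\circ\chi$. On $\Omega$,

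$$
\nabla F_{(j)}=A+\zeta(\chi)\cos(j\xi\cdot\chi)\,N+o(1)+O(1/j),
$$

where $o(1)$ tends to zero with the radius of $\Omega$.

The segment in (S) is compact and $\mathcal U$ is open. Hence, in both versions and for every sufficiently small $\Omega$, we have $F_{(j)}\in X_0$ for large $j$. Moreover, $F_{(j)}\to F$ uniformly and

$$\liminf_j\int_\Omega|\nabla F_{(j)}-\nabla F|\ge c_D\,\delta\,|\Omega|,$$

where $c_D>0$ depends only on $D$.

**Oscillation in the cube.** By Vitali's theorem, finitely many disjoint balls of this kind cover at least half the measure of the open set $\{x\in Q:e(x,\nabla F)>\varepsilon\}$. So $F$ has arbitrarily small uniform perturbations $\hat F\in X_0$ with

$$
\|\nabla\hat F-\nabla F\|_{L^1(Q)}\ge\tfrac14c_D\,\delta\,\big|\{x\in Q:e(x,\nabla F)>\varepsilon\}\big|. \tag{6}
$$

**Passing to the limit.** Let $X$ be the uniform closure of $X_0$. It is a nonempty complete metric space of maps that are uniformly Lipschitz on $Q$. The gradient map $X\to L^1(Q)$ is the pointwise limit of the difference quotient maps, which are continuous. By Baire's theorem it has a point of continuity $F$.

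Choose $F^k\in X_0$ converging to $F$. Then $\nabla F^k\to\nabla F$ in $L^1$, and almost everywhere along a subsequence. Suppose that $\{e(x,\nabla F)>\varepsilon\}$ has positive measure for some $\varepsilon>0$. By Fatou's lemma and (6), there are $\hat F^k\in X_0$ converging to $F$ with $\|\nabla\hat F^k-\nabla F^k\|_{L^1}$ bounded away from zero. This contradicts continuity at $F$. ∎

Every open cover of $\mathbb R^D$ admits a locally finite family of disjoint open cubes $Q_1,Q_2,\dots$ whose closures cover $\mathbb R^D$ and refine the cover. To obtain one, subdivide each unit lattice cube finely enough. Suppose that Lemma 1 has been applied to the same $F^0$ in each $Q_i$, with a set $\mathcal U_i$. The limits agree with $F^0$ on the boundaries of the cubes, so they glue to a map $F$ on $\mathbb R^D$.

**Lemma 2.** *Let $P$ be a smooth map such that $(1-t)P+tF^0$ is a diffeomorphism of $\mathbb R^D$ for all $t\in[0,1]$. Suppose that $(1-t)\nabla P(x)+tA$ is invertible for all $t\in[0,1]$, all $i$ and all $(x,A)\in\overline{\mathcal U_i}$. Then*

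$$(x,t)\mapsto\big((1-t)P(x)+tF(x),\,t\big)$$

*is a locally bi-Lipschitz homeomorphism of $\mathbb R^D\times[0,1]$.*

*Proof.* Let $F^k$ equal the $k$-th approximant on $Q_1,\dots,Q_k$, and $F^0$ elsewhere. Put $H^k_t=(1-t)P+tF^k$. This is a local diffeomorphism that agrees with $H^0_t$ outside a compact set. It is proper, so it is a diffeomorphism by Hadamard's theorem.

The same holds if only one cube is modified. Two bijections that agree outside $Q_i$ have the same image of $Q_i$, so $H^k_t(Q_i)=H^0_t(Q_i)$.

The map $(x,t)\mapsto(H^0_t(x),t)$ is a diffeomorphism. Consequently, the preimages of a fixed ball under all the maps $H^k_t$ lie in a fixed finite union of closed cubes. On this union, the derivatives of $(x,t)\mapsto(H^k_t(x),t)$ and their inverses are bounded independently of $k$, because each $\overline{\mathcal U_i}$ is compact.

These maps and their inverses are therefore locally bounded and locally Lipschitz, uniformly in $k$. The Arzelà–Ascoli theorem gives a locally Lipschitz two-sided inverse of the limit. ∎

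A *laminate in $\mathcal G$* is a finite binary tree of matrices with the following property. Each internal vertex lies strictly between its two children, the children differ by a rank-one matrix, and the segment joining them lies in $\mathcal G$.

**Lemma 3.** *Let $\mathcal G$ be an open set of invertible matrices. Take a laminate in $\mathcal G$ with root $A_0$, and an open set $O$ containing its leaves. There are $\delta>0$ and an open set $V\ni A_0$, with compact closure in $\mathcal G$, such that every $A\in V\setminus O$ is the midpoint of a segment $[A-N,A+N]\subset V$ with $N$ of rank one and $|N|\ge\delta$. If the determinant is constant on the segments of the laminate, it can be taken constant on these segments too.*

*Proof.* We use induction on the tree. For a leaf, take a small ball in $O\cap\mathcal G$.

Otherwise, write the children of $A_0$ as $A_0(I+s_\pm E)$, where $E$ has rank one and $s_-<0<s_+$. Let $V_\pm$ be their sets, and put

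$$
V=V_-\cup V_+\cup\{A'(I+sE):\ |A'-A_0|<\rho,\ s_-\le s\le s_+\}.
$$

The last set is open because each $I+sE$ is invertible. For small $\rho$, its closure lies in $\mathcal G$, and its points with $|s-s_\pm|\le\rho$ lie in $V_\pm$. At its other points, take $N=\rho A'E$. If $\det(I+sE)$ is constant in $s$, then so is $\det(A'(I+sE))$. ∎

### A.2 Proof of Theorem 1

For a matrix $B$, let $\mathcal G_B$ be the set of matrices $G$ such that

$$
\det((1-t)I+tG)>0\quad\text{and}\quad\det((1-t)G+tB)>0\qquad\text{for all }t\in[0,1].
$$

This condition is open jointly in $(G,B)$. Here $B$ stands for the Jacobian of the end map and $G$ for that of the first block.

**Lemma 4.** *Let $D\ge2$. Suppose that $B$ is not a multiple of $I$ and that its eigenvalues have positive real parts. For every $L>0$ there is a laminate in $\mathcal G_B$ with root $3I$ whose leaves satisfy*

$$\operatorname{tr}G+\operatorname{tr}(BG^{-1})<-L.$$

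*Proof.* **Reduction to the plane.** The statement is invariant under conjugation. The matrix $B$ has an invariant plane on which it is not scalar. Such a plane comes from a complex pair of eigenvalues, from two distinct real eigenvalues, or from a Jordan chain.

Write $B$ in block triangular form, with this $2\times2$ block $B'$ and a complementary block $B''$. Use only matrices $G=\operatorname{diag}(G',3I)$. The complementary block contributes positive factors to both determinants and a constant to the sum of traces. So we may assume $D=2$.

Put $\beta=\frac12\operatorname{tr}B>0$ and $\Delta=\det B>0$. In a basis of the form $w,(B-\beta I)w$, we have

$$B=\begin{pmatrix}\beta&\gamma\\1&\beta\end{pmatrix}$$

for some real $\gamma$. Define

$$
X=\operatorname{tr}G,\qquad Y=\det G,\qquad Z=\operatorname{tr}(B\operatorname{adj}G)=\beta X-G_{12}-\gamma G_{21}.
$$

All three are affine along rank-one lines. We have $\det(I+sG)=1+Xs+Ys^2$ and $\det(G+sB)=Y+Zs+\Delta s^2$. Therefore

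$$
G\in\mathcal G_B\iff Y>0,\quad X>-2\sqrt Y,\quad Z>-2\sqrt{\Delta Y}. \tag{7}
$$

The quantity to be made very negative is $X+Z/Y$.

**First splitting.** Split $3I$ into two matrices $G_h=\operatorname{diag}(h,3)$, one with $0<h<3$ and one with $h>3$. The segment between them satisfies (7). Take the first $h$ so small and the second so large that both satisfy

$$
\beta^2(h+3)^2+\frac{36\gamma h^2}{(3-h)^2}>0. \tag{8}
$$

**Second splitting.** Fix either value of $h$. At $G_h$, the values of $(X,Y,Z)$ are

$$(\bar X,\bar Y,\bar Z)=(h+3,\ 3h,\ \beta(h+3)).$$

For small $\varepsilon>0$, we seek a rank-one direction $N$ in which $(X,Y,Z)$ has derivative $(-\varepsilon,\bar Y,\bar Z+\varepsilon)$. With $k=\bar Z+(1+\beta)\varepsilon>0$, the conditions are

$$
N_{11}+N_{22}=-\varepsilon,\quad 3N_{11}+hN_{22}=3h,\quad N_{12}+\gamma N_{21}=-k,\quad N_{12}N_{21}=N_{11}N_{22}.
$$

The first two determine $N_{11}$ and $N_{22}$. At $\varepsilon=0$ they give $N_{11}=-N_{22}=3h/(3-h)$. The last two reduce to

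$$\gamma N_{21}^2+kN_{21}+N_{11}N_{22}=0.$$

At $\varepsilon=0$ its discriminant is the left side of (8). So a real solution exists for small $\varepsilon$, also when $\gamma=0$.

On the line $G_h+(\tau-1)N$ we have

$$
X=\bar X-\varepsilon(\tau-1),\qquad Y=\tau\bar Y,\qquad Z=\tau\bar Z+\varepsilon(\tau-1).
$$

Fix $\Lambda>1$ and consider the segment $\varepsilon/\Lambda\le\tau\le\Lambda/\varepsilon$. It satisfies (7) for small $\varepsilon$:

- If $\tau\le1$, then $X>0$ and $Z\ge-\varepsilon>-2\sqrt{\Delta\bar Y\varepsilon/\Lambda}\ge-2\sqrt{\Delta Y}$.
- If $\tau\ge1$, then $Z>0$ and $X\ge-\varepsilon\tau\ge-\sqrt{\varepsilon\Lambda\tau}>-2\sqrt Y$.

Finally,

$$
X+\frac ZY=\bar X+\frac{\bar Z}{\bar Y}-\varepsilon(\tau-1)+\frac{\varepsilon(\tau-1)}{\tau\bar Y}.
$$

As $\varepsilon\to0$, the values at the two ends of the segment tend to

$$\bar X+\frac{\bar Z}{\bar Y}-\frac{\Lambda}{\bar Y}\qquad\text{and}\qquad\bar X+\frac{\bar Z}{\bar Y}-\Lambda.$$

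Choose $\Lambda$ large and then $\varepsilon$ small. The resulting laminate has four leaves, and all of them satisfy the required inequality. ∎

**Choice of the end map.** Let $R=I+e_1\otimes e_2-e_2\otimes e_1$. Let $\nabla\varphi$ be the Brenier map from $R_\#p_0$ to $p_1$, and put $T=\nabla\varphi\circ R$. This smooth diffeomorphism transports $p_0$ to $p_1$. Its Jacobian is $B(x)=H(x)R$, with $H(x)$ symmetric positive definite.

If $Bw=\lambda w$ with $w\ne0$, then $w^*Rw=\lambda\,w^*H^{-1}w$. The real part of the left side is $|w|^2$, so $\operatorname{Re}\lambda>0$. Also, $B$ is not scalar, because $R$ is not symmetric. Thus Lemma 4 applies to every $B(x)$.

**Initial intermediate map.** Take $F^0(x)=3x$. In the variable $z=Rx$, the map $(1-t)F^0+tT$ becomes

$$3(1-t)R^{-1}z+t\nabla\varphi(z).$$

It is strongly monotone for $t<1$, so it is a diffeomorphism for all $t\in[0,1]$. Clearly $(1-t)\,\mathrm{id}+tF^0$ is one too.

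Define the total Euler error

$$
f(x,G)=\operatorname{tr}G+\operatorname{tr}(B(x)G^{-1})-2D-\log\det B(x).
$$

We have $\operatorname{tr}B=\operatorname{tr}H$ and $\det B=2\det H$. Applying $\mu/3-\log\mu\ge1-\log3$ to the eigenvalues $\mu$ of $H$ gives

$$f(x,3I)\ge D(2-\log3)-\log2>0.$$

**Removal of the error.** Fix $x_0$. By Lemma 4, there is a laminate in $\mathcal G_{B(x_0)}$ with root $3I$ and leaves in

$$O=\{G\in\mathcal G_{B(x_0)}:f(x_0,G)<-1\}.$$

Let $V$ be given by Lemma 3. For all $x$ in a neighborhood of $x_0$, we have $\overline V\subset\mathcal G_{B(x)}$ and $|f(x,\cdot)-f(x_0,\cdot)|<1$ on $\overline V$. For a closed cube $\overline Q$ in this neighborhood, put

$$\mathcal U=\{(x,G)\in\overline Q\times V:\ f(x,G)>0\},\qquad e=f.$$

The set $\mathcal U$ contains the graph of $\nabla F^0$. If $(x,G)\in\mathcal U$, then $G\notin O$, so $G$ is the midpoint of a rank-one segment in $V$ whose length is bounded below. If also $f(x,G)\ge\varepsilon$, uniform continuity keeps $f$ positive on a centered subsegment whose length depends only on $\varepsilon$. This proves (S).

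Apply the unconstrained Lemma 1 on a locally finite family of such cubes, and call the glued map $S$. Lemma 2 with $P=\mathrm{id}$ shows that $S$ is a straight block. Put $\tilde S=T\circ S^{-1}$. Since

$$\tilde S_t=\big((1-t)S+tT\big)\circ S^{-1},$$

Lemma 2 with $P=T$ shows that $\tilde S$ is a straight block as well.

For almost every $x$, we have $\nabla\tilde S(S(x))=B(x)\nabla S(x)^{-1}$ and $f(x,\nabla S(x))=0$. By (2),

$$
\operatorname{div}v(x,0)+\operatorname{div}\tilde v(S(x),0)=\log\det B(x)=\log p_0(x)-\log p_1(T(x)).
$$

This proves Theorem 1. ∎

### A.3 Proof of Theorem 2

Let $\mathcal C^\circ=\mathcal C\cap(0,1)$ have $n$ elements. By enlarging $\mathcal C$, we may assume $n\ge1$. For $i\in\{0,1\}$, put $m_i=2$ if $i\in\mathcal C$ and $m_i=1$ otherwise. We may assume

$$D\ge2n+m_0+m_1-1.$$

Indeed, (4) implies $D\ge M$, and for $\mathcal C=\{0,2/3\}$ the bound reads $D\ge4$.

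Let $\mathcal P$ be the space of real polynomials of degree at most $D$. By Hermite interpolation, an element of $\mathcal P$ can have any prescribed values on $\mathcal C\cup\{0,1\}$ and any prescribed slopes on $\mathcal C$. Define

$$\mathcal H_\ell=\{J\in\mathcal P:\ J(0)=1,\ J(1)=e^\ell\}.$$

Let $\mathcal Z_\ell$ be the set of $J\in\mathcal H_\ell$ that are positive on $[0,1]$ and satisfy $J'=gJ$ on $\mathcal C$ for some $g$ with $\deg g\le2$ and $\int_0^1g=\ell$. By (2), our goal is to obtain $J_A\in\mathcal Z_{\log\det A}$ for $A=\nabla T(x)$ and almost every $x$.

Put

$$
\omega_0=\prod_{c\in\mathcal C^\circ}(t-c)^2,\qquad \omega_c=t^{m_0}(1-t)^{m_1}\frac{\omega_0}{(t-c)^2}\quad(c\in\mathcal C^\circ).
$$

Call $J$ *decomposable* if

$$
J=\omega_0q_0+\sum_{c\in\mathcal C^\circ}\omega_cq_c, \tag{9}
$$

where each summand is in $\mathcal P$ and each polynomial $q_0,q_c$ is positive on $[0,1]$.

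**Lemma 5.** *Every decomposable $J\in\mathcal H_\ell$ lies in the interior, relative to $\mathcal H_\ell$, of the convex hull of $\mathcal Z_\ell$.*

*Proof.* Without the positivity requirement, the linear map in (9) is onto $\mathcal P$. To see this, use linear polynomials $q_c$ to match the value and slope at each interior node. The remainder is then divisible by $\omega_0$. A surjective linear map is open, so decomposable polynomials form an open set.

A convex set in finite dimension has the same interior as its closure. It therefore suffices to place $J$ in the closed convex hull of $\mathcal Z_\ell$.

Write $\psi_0=\omega_0q_0$ and $\psi_c=\omega_cq_c$. Then $\psi_0\in\mathcal H_\ell$. Choose a quadratic $g_0$ with integral $\ell$ that equals $\psi_0'/\psi_0$ at $0$ and $1$. For each $c\in\mathcal C^\circ$, choose a quadratic $g_c$ with integral $\ell$ that equals $\psi_c'/\psi_c$ at $c$. Because of the double zeros at the other nodes, $\psi_i'=g_i\psi_i$ on all of $\mathcal C$, for every $i\in\{0\}\cup\mathcal C^\circ$.

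By interpolation, choose $\eta_i\in\mathcal P$ with $\eta_i'=g_i\eta_i$ on $\mathcal C$ and $\eta_i=1$ on $\mathcal C^\circ$. Require also that $\eta_0(0)=\eta_0(1)=0$ and that $\eta_c\in\mathcal H_\ell$. Each $\eta_i$ is positive at all zeros of $\psi_i$ in $[0,1]$. Hence, for small $\varepsilon>0$,

$$\psi_0+\varepsilon\eta_0\in\mathcal Z_\ell,\qquad \varepsilon^{-1}\psi_c+\eta_c\in\mathcal Z_\ell.$$

The convex combination

$$
(1-n\varepsilon)(\psi_0+\varepsilon\eta_0)+\sum_c\varepsilon\,(\varepsilon^{-1}\psi_c+\eta_c)
$$

tends to $J$ as $\varepsilon\to0$. ∎

**Lemma 6.** *Let $J=\prod_{i=1}^D(1-t+\lambda_it)$ with all $\lambda_i>0$. There is $M=M(\mathcal C)$ such that $J$ is decomposable whenever $W=\sum_i\min\{\lambda_i,\lambda_i^{-1}\}\ge M$. For $\mathcal C=\{0,2/3\}$, it suffices that three of the $\lambda_i$ equal one.*

*Proof.* In the special case, $\deg J\le D-3$, and we multiply by $J$ the identity

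$$1=\tfrac{27}4\big(t-\tfrac23\big)^2\big(t+\tfrac13\big)+\tfrac{27}4\,t^2(1-t).$$

The general case takes three steps.

**A partition of unity.** The polynomials $\omega_0$ and $\omega_*=\sum_c\omega_c$ are coprime. Choose polynomials $u_0,u_*$ with $u_0\omega_0+u_*\omega_*=1$. Let $r$ be a polynomial close to $1/(\omega_0+\omega_*)$ on $[0,1]$, and put

$$r_i=r+\big(1-r(\omega_0+\omega_*)\big)u_i\qquad(i=0,*).$$

Both $r_i$ are positive on $[0,1]$, and $r_0\omega_0+r_*\omega_*=1$. Set $k=\deg(r_*\omega_c)+2n-1$, which does not depend on $c$. All these choices depend only on $\mathcal C$.

**Lowering the degree of $J$.** Write $1-t+\lambda_it=w_i+\rho_i(t)$ with $w_i=\min\{1,\lambda_i\}$. Thus $\rho_i=(\lambda_i-1)t$ if $\lambda_i\ge1$, and $\rho_i=(1-\lambda_i)(1-t)$ otherwise. The functions $\beta_i=\rho_i/(w_i+\rho_i)$ satisfy

$$
0\le\beta_i\le1-\min\{\lambda_i,\lambda_i^{-1}\},\qquad \beta_i'=\theta_i\beta_i(1-\beta_i),
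$$

where $\theta_i$ is $1/t$ or $-1/(1-t)$.

Each term of $W$ is at most one. So, for $W>k$, there are $k$ disjoint nonempty sets of indices $I_1,\dots,I_k$, each contributing at least $W/k-1$ to $W$. Put

$$\Pi_j=\prod_{i\in I_j}\beta_i,\qquad\Gamma=\prod_{j=1}^k(1-\Pi_j).$$

Then $0<\Gamma\le1$ on $[0,1]$. The polynomial $\prod_{I_j}(w_i+\rho_i)-\prod_{I_j}\rho_i$ has degree at most $|I_j|-1$. Hence $J\Gamma$ is a polynomial of degree at most $D-k$.

Let $s_j=\sum_{i\in I_j}(1-\beta_i)\ge W/k-1$. We have $\Pi_j\le e^{-s_j}$ and $\Pi_j'=\Pi_j\sum_{I_j}\theta_i(1-\beta_i)$. Differentiating once more shows that, on any fixed compact subinterval of $(0,1)$,

$$|\Pi_j|+|\Pi_j'|+|\Pi_j''|\le\text{const}\cdot(1+s_j)^2e^{-s_j}.$$

So $\Gamma\to1$ in $C^2$ on such intervals as $W\to\infty$, uniformly over $D$ and the $\lambda_i$.

**The decomposition.** Let $h$ be the polynomial of degree at most $2n-1$ for which $h\Gamma-1$ and its derivative vanish on $\mathcal C^\circ$. Then $h\to1$ as $W\to\infty$. Set $q_c=r_*h\Gamma J$ for every $c$. This polynomial is positive on $[0,1]$ for large $W$, and $\deg(\omega_cq_c)\le D$ by the choice of $k$.

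The remainder is

$$J-\sum_c\omega_cq_c=J\,(1-r_*\omega_*h\Gamma).$$

The last factor has value and slope zero on $\mathcal C^\circ$. Near these nodes it converges in $C^2$ to $r_0\omega_0$. So, for large $W$, it has positive second derivative on fixed neighborhoods of the nodes.

Outside these neighborhoods, $r_*\omega_*$ is bounded by a constant less than one, while $\Gamma\le1$ and $h\to1$. The factor is therefore positive there. Hence the remainder equals $\omega_0q_0$ with $q_0>0$ on $[0,1]$. ∎

Let $\mathcal G=\{A:J_A>0\text{ on }[0,1]\}$. On $\mathcal G$, define the continuous function

$$
e(A)=\min_g\Big(\sum_{c\in\mathcal C}\big|J_A'(c)/J_A(c)-g(c)\big|^2\Big)^{1/2},
$$

where $g$ ranges over polynomials of degree at most two with $\int_0^1g=\log\det A$. It depends only on $J_A$, and it vanishes exactly when $J_A\in\mathcal Z_{\log\det A}$.

**Lemma 7.** *If $J_{A_0}$ is decomposable, then $A_0$ has an open neighborhood $U$, with compact closure in $\mathcal G$, such that $\overline Q\times U$ satisfies the constrained version of (S) for every cube $Q$.*

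*Proof.* **A family of polytopes.** Let $\ell_0=\log\det A_0$. By Lemma 5, $J_{A_0}$ is interior to the convex hull of finitely many $K_1,\dots,K_m\in\mathcal Z_{\ell_0}$.

Each $K_j$ extends to a continuous family $K_j(\ell)\in\mathcal Z_\ell$ for $|\ell-\ell_0|\le\rho$, with $\rho$ small. Indeed, add $\ell-\ell_0$ to its quadratic $g$, and correct its value at $1$ and its slopes on $\mathcal C$ by interpolation.

Let $\Sigma$ be the union, over $|\ell-\ell_0|<\rho$, of the interiors in $\mathcal H_\ell$ of $\operatorname{conv}\{K_j(\ell)\}$. Interior points of a polytope remain interior under small motions of its vertices. So $\Sigma$ is open in $\{J\in\mathcal P:J(0)=1\}$. Its closure is compact and consists of polynomials positive on $[0,1]$.

**Pole placement.** With the first $D-1$ columns of $A$ fixed, $J_A$ is an affine function of the last column. Call $A$ *regular* if this function is a bijection onto $\{J\in\mathcal P:J(0)=1\}$. Regularity is the nonvanishing of a polynomial in the first $D-1$ columns. Companion matrices are regular, because their last column lists the coefficients of the characteristic polynomial up to sign.

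Let $A_*$ be regular with $J_{A_*}\in\Sigma$. Let $U(A_*)$ consist of all $A$ with $J_A\in\Sigma$ whose first $D-1$ columns lie in a small open ball around those of $A_*$. The affine bijections above have uniformly bounded inverses on this ball. So $U(A_*)$ is open and has compact closure in $\mathcal G$.

Suppose $A\in U(A_*)$ and $e(A)\ge\varepsilon$, and put $\ell=\log\det A$. By uniform continuity, the distance from $J_A$ to every $K_j(\ell)$ is bounded below in terms of $\varepsilon$. Write $J_A$ as a convex combination of the $K_j(\ell)$ with positive weights. Some weight, say that of $K_1(\ell)$, is at least $1/m$. The polynomials

$$J_A+s\,(K_1(\ell)-J_A),\qquad |s|\le\frac1{2m},$$

still have positive weights, so they lie in $\Sigma\cap\mathcal H_\ell$. Changing only the last column of $A$ realizes them. This gives a rank-one segment in $U(A_*)$, centered at $A$ and with constant determinant. Its length is bounded below because $A\mapsto J_A$ is Lipschitz on bounded sets. Thus $U(A_*)$ has the required property.

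**Reaching regular matrices.** Elementary shears generate $SL_D(\mathbb R)$. So there are off-diagonal matrix units $E_1,\dots,E_r$ such that

$$A(s)=A_0(I+s_1E_1)\cdots(I+s_rE_r)$$

is a companion matrix for some $s\in\mathbb R^r$. Hence $A(s)$ is regular outside the zero set of a nonzero polynomial in $s$. Choose a small $s$, with nonzero entries, such that all $2^r$ matrices $A(\pm s_1,\dots,\pm s_r)$ are regular.

The partial products form a laminate with root $A_0$ and constant determinant. For small $s$, it lies in the open set $\{A:J_A\in\Sigma\}\subset\mathcal G$. Let $O$ be the union of the sets $U(A_*)$ over its leaves, and let $V$ be given by Lemma 3. Then $U=O\cup V$ has the required properties. ∎

**Completion of the proof.** By Lemmas 6 and 7, each $x_0$ has a neighborhood on which $\nabla T_0$ takes values in one set $U$ as above. Choose a locally finite family of cubes subordinate to these neighborhoods. Apply the constrained Lemma 1 in each cube, with $F^0=T_0$, and call the glued map $T$.

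Lemma 2 with $P=\mathrm{id}$ shows that $T$ is a straight block. It is a locally uniform limit of transports from $p_0$ to $p_1$, so it is such a transport. We have $T(\overline{Q_i})\subset T_0(\overline{Q_i})$, so small cubes make $T$ uniformly close to $T_0$.

Finally, for almost every $x$,

$$e(\nabla T(x))=0\qquad\text{and}\qquad\log\det\nabla T(x)=\log p_0(x)-\log p_1(T(x)).$$

Together with (2), this gives (5). ∎

### A.4 Proof of Theorem 3

**Part (a).** We may assume that the expectation is finite. The functions $\log p_0$ and $\log p_1\circ T$ are integrable with respect to $p_0$, so $\operatorname{div}u$ is too. Also $u\in L^2(p_0)$. Gaussian integration by parts, justified by a cutoff, and the Cauchy–Schwarz inequality give

$$
\mathbb E\operatorname{div}u=\mathbb E[x\cdot T(x)]-D\ge-D(1+\sigma).
$$

On the other hand, $\mathbb E[\log p_0-\log p_1\circ T]=D\log\sigma$. The signed error therefore has mean at most $D(\log\sigma+1+\sigma)$, which proves the bound. The bound is positive for $\sigma\le1/4$.

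**Part (b).** Real eigenvalues of the Jacobian of a straight block are positive, since $J_A>0$ on $[0,1]$. Let $\lambda_1,\dots,\lambda_{nD}$ be the eigenvalues of all the blocks, so that $\sum_i\log\lambda_i=\ell$. By (3) and the inequality of arithmetic and geometric means, the true log-density exceeds the computed one by

$$
\sum_i(\lambda_i-1)-\ell\ \ge\ nD\big(e^{\ell/(nD)}-1\big)-\ell.
$$

For $D=1$ all eigenvalues are real, so exactness forces $\ell=0$ almost everywhere. The locally Lipschitz end map then has derivative one almost everywhere, and it is a translation.

**Part (c).** Constants here depend only on $D$ and the method. Suppose that $T$ is an exact straight block, and put

$$E=\{x:\ |x|\le2\sqrt D,\ |T(x)|\le2\sigma\sqrt D\}.$$

By Markov's inequality, $E$ has Gaussian measure at least $1/2$. Its Lebesgue measure is therefore bounded below. Since $T_t$ is injective, the area formula gives

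$$
\int_EJ_{\nabla T(x)}(t)\,dx=|T_t(E)|\le\text{const}\cdot(1-t+\sigma t)^D.
$$

Let $P_x(s)=\det(I+s\nabla T(x)/\sigma)$, which is positive for $s\ge0$. The substitution $s=\sigma t/(1-t)$ yields

$$\int_EP_x(s)\,dx\le\text{const}\cdot(1+s)^D.$$

Hence there is $x\in E$ at which the solver is exact and $\int_0^1P_x\le\text{const}$. All norms on polynomials of degree at most $D$ are equivalent, so the coefficients of $P_x$ are bounded. Moreover $P_x(0)=1$ and

$$J_{\nabla T(x)}(t)=(1-t)^D\,P_x\!\Big(\frac{\sigma t}{1-t}\Big).$$

At every stage time $c<1$, it follows that $J'(c)/J(c)=-D/(1-c)+O(\sigma)$. The computed decrease of the log-density thus stays bounded as $\sigma\to0$. The true decrease on $E$ is $D\log\sigma+O(1)$. This is a contradiction for small $\sigma$. ∎
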